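# The Critical Temperature of a Gaussian Sample Has a Random Exponent

Claude

*Autonomous unpublished manuscript*

A gaussian mixture whose kernels share one variance, or temperature, is usually said to split when the temperature falls to the variance of the data. We show that on $P$ samples from a one-dimensional gaussian, the maximum likelihood solution with many kernels splits earlier, by a margin $P^{-(1-S)^2+o(1)}$ whose exponent remains random as $P\to\infty$. Here $S$ is the largest real zero of a pair of independent Poisson zeta functions. With $P^\gamma$ equally weighted kernels, the exponent is deterministic exactly when $\gamma\le 3/4$. For free weights, we find the mean margin, which is of order $(\log P)^{-3/2}$, and the limit law in every higher dimension. The early splitting makes the neural information criterion underestimate the generalization bias.

## 1 Introduction

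When a gaussian mixture is cooled, its kernels first coincide and then separate into clusters. The one-cluster solution loses local stability when the kernel variance reaches the largest eigenvalue of the data covariance (Rose, Gurewitz, & Fox, 1990). Akaho and Kappen (2000) studied the generalization bias near this symmetry breaking point (SBP). For a gaussian target, their expansion suggested that all kernels separate at once, which their simulations did not show. They also remarked that the SBP varies between training sets.

This article asks at what temperature a finite gaussian sample actually breaks. One would expect the answer to be the sample variance, with fluctuations of order $P^{-1/2}$. For the global maximum of the likelihood, both expectations are wrong.

The closest earlier work is of three kinds. First, at the true variance, the likelihood ratio for homogeneity diverges because of distant kernels of small weight (Hartigan, 1985; Liu & Shao, 2004). That theory concerns the standardized empirical moment generating function in its gaussian regime. We use Hartigan's idea in one lower bound, but the SBP for many kernels is decided outside that regime.

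Second, the same generating function is the partition function of the random energy model. Its stable fluctuations were found by Bovier, Kurkova, and Löwe (2002), and its convergence to the Poisson zeta function is due to Kabluchko and Klimovsky (2014). That convergence is an input here.

Third, for free weights the critical temperature equals the sub-gaussian parameter of the empirical distribution. Liu, Xu, and Xing (2026) prove that a truncated version of this statistic has error at most $P^{-1/2+o(1)}$ on gaussian data. For the statistic itself, they report a simulated mean error decaying roughly like $P^{-1/4}$. We know of no earlier limit theorem for it in the gaussian case. We prove that its typical error is a random power of $P$, larger than $P^{-1/4}$, and that its mean error decays more slowly than every power.

In section 2, we define the critical temperature of a sample. In section 3, we find its exponent in one dimension. Section 4 treats its mean and higher dimensions, and section 5 the generalization bias. The proofs are in the appendixes.

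## 2 Radial Basis Boltzmann Machines on a Finite Sample

Let $x_1,\dots,x_P$ be independent standard gaussian vectors in $\mathbb R^d$, with $d$ fixed. We write $\langle\cdot\rangle_P$ for the sample average, $\bar x$ for the sample mean, and $\hat\sigma^2=\langle(x-\bar x)^2\rangle_P$ when $d=1$. The standard normal density and distribution function are $\phi$ and $\Phi$. The symbol $\Rightarrow$ denotes convergence in distribution, and "w.h.p." means with probability tending to 1.

At temperature $T=1/(2\beta)$, the radial basis Boltzmann machine is the equal mixture of $h$ gaussians $N(w_j,TI)$. By $h=\infty$ we mean that any mixing distribution is allowed. The one-cluster solution has all centers at $\bar x$.

Write a center as $w=\bar x+T\lambda$, and let $\nu$ be the distribution of $\lambda$ over the kernels. The gain in empirical log-likelihood per sample over the one-cluster solution is

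$$G_T(\nu)=\Big\langle\log\int e_\lambda\,d\nu(\lambda)\Big\rangle_P,\qquad e_\lambda(x)=e^{\lambda\cdot(x-\bar x)-T|\lambda|^2/2}.\tag{2.1}$$

This is continuous and nonincreasing in $T$. The temperatures at which some admissible $\nu$ has positive gain therefore form an interval $(0,T_c(h))$. We call $T_c(h)$ the critical temperature of the sample.

Define

$$Z(\lambda)=\big\langle e^{\lambda\cdot x-\lambda\cdot\lambda/2}\big\rangle_P,\qquad \tau(\lambda)=1+\frac{2\{\log Z(\lambda)-\lambda\cdot\bar x\}}{|\lambda|^2}.\tag{2.2}$$

For $\lambda\ne0$, we have $\langle e_\lambda\rangle_P>1$ exactly when $\tau(\lambda)>T$. By Jensen's inequality, any $\nu$ with positive gain puts mass on $\{\tau>T\}$. Conversely, $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, so for $0<\omega\le1/2$,

$$G_T\big((1-\omega)\delta_0+\omega\delta_\lambda\big)\ge\omega\langle e_\lambda-1\rangle_P-\omega^2\langle(e_\lambda-1)^2\rangle_P.\tag{2.3}$$

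It follows that

$$T_c(h)\le T_c(\infty)=\sup_{\lambda\ne0}\tau(\lambda),\tag{2.4}$$

which is a case of the gradient criterion of Lindsay (1983). A maximizer $\lambda^*$ of $\tau$ marks where the new cluster appears.

When $d=1$, $\tau(\lambda)\to\hat\sigma^2$ as $\lambda\to0$, and this is the threshold of local stability. We study the margin

$$\Delta=T_c(h)-\hat\sigma^2 .$$

## 3 Symmetry Breaking Point in One Dimension

**3.1 The Poisson Zeta Function.** Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and put

$$\zeta(s)=\lim_{K\to\infty}\Big\{\sum_{\Gamma_k\le K}\Gamma_k^{-s}-\frac{K^{1-s}}{1-s}\Big\}.\tag{3.1}$$

We use three facts from Kabluchko and Klimovsky (2014, section 2.2):

- Almost surely the convergence is locally uniform, and $\zeta(s)+1/(1-s)$ is analytic for $\operatorname{Re}s>1/2$.
- For $1/2<s<1$, the centered variable $\zeta(s)$ is stable with index $1/s$ and skewness 1.
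- As $s\downarrow1/2$, $\sqrt{2s-1}\,\zeta(s)\Rightarrow N(0,1)$.

Take independent copies $\zeta^+$ and $\zeta^-$, one for each tail of the data. For $1/2<\theta\le1$, let

$$S_\theta=\sup\{s\in(1/2,\theta):\zeta^+(s)>0\text{ or }\zeta^-(s)>0\},\qquad S=S_1.\tag{3.2}$$

**Lemma 1.** *Almost surely the zeros of $\zeta$ in $(1/2,1)$ are simple, $1/2<S_\theta<1$, and $S$ is the largest real zero of $\zeta^+\zeta^-$. The law of $S_\theta$ has mass $1-\theta^2$ at $\theta$ and no other atom. Moreover, $0<\Pr(S\le s)\le s^2$ for $1/2<s<1$.*

The proof is given in appendix A.

**3.2 Many Kernels.** Our main result includes the choice $h=P$ made in the simulations of Akaho and Kappen (2000).

**Proposition 1.** *Let $d=1$ and $P\le h\le\infty$. Then $\Delta>0$ w.h.p., and*

$$\frac{\log\Delta}{\log P}\Rightarrow-(1-S)^2.\tag{3.3}$$

*If $h=\infty$, then jointly with this, $|\lambda^*|/\sqrt{2\log P}\Rightarrow S$.*

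The proof is given in appendix B. By lemma 1, the limiting exponent has no atoms and comes arbitrarily close to both $-1/4$ and $0$ with positive probability.

The mechanism is as follows. For $1/2<s<1$, the reward $Z-1$ for a light kernel at $\pm s\sqrt{2\log P}$ is roughly $P^{-(1-s)^2}\zeta^\pm(s)$. Its size grows so quickly with $s$ that the outermost position with a positive reward wins. The pole of $\zeta$ makes the reward negative near the edge of the data, so the winning position is the last zero.

**3.3 Fewer Kernels.** With equal weights, a new cluster cannot weigh less than $1/h$. This limits how far out it can form.

**Proposition 2.** *Let $d=1$, $h\ge3$, and $\log h/\log P\to\gamma\in[0,1)$. Then $\Delta>0$ w.h.p., and there are two cases:*

1. *If $\gamma\le3/4$, then $\log\Delta/\log P\to\gamma-1$ in probability.*
2. *If $\gamma>3/4$, then $\log\Delta/\log P\Rightarrow-(1-S_\theta)^2$, where $\theta=1-\sqrt{1-\gamma}$.*

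The proof is given in appendixes B and C. In the second case, the limit equals $\gamma-1$ with probability $1-\theta^2$ and is otherwise continuously distributed in $(-1/4,\gamma-1)$.

In both propositions, the one-cluster solution stops being the maximum likelihood solution while it is still locally stable. An expansion around that solution therefore cannot locate the first SBP of a gaussian sample.

## 4 Mean Critical Temperature and Higher Dimensions

In this section $h=\infty$ and $T_c=T_c(\infty)$. Both results involve the positive function

$$\ell(u)=\log\{\Phi(u)+\phi(u)/u\},\qquad u>0.$$

**4.1 Average over Training Sets.** The mean of $T_c-1$ is much larger than its typical value.

**Proposition 3.** *If $d=1$, then*

$$\mathrm E(T_c-1)\sim\mathrm E|T_c-1|\sim\frac{\sqrt2\int_0^\infty\ell(u)\,du}{(\log P)^{3/2}}.\tag{4.1}$$

The numerator is about $0.92$. The mean comes from training sets with a point very near or beyond $\pm\sqrt{2\log P}$. They have probability of order $(\log P)^{-1/2}$ and a margin of order $1/\log P$.

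On logarithmic axes, the right side of equation 4.1 has slope $-3/(2\log P)$. Over the range $400\le P\le12{,}800$ simulated by Liu et al. (2026), this runs from $-0.25$ to $-0.16$, so it can resemble the power law they observed.

**4.2 Higher Dimensions.** Such extreme points are rare for $d=1$, bounded in number for $d=2$, and plentiful for $d\ge3$.

**Proposition 4.** *Let $\mathcal E$ be a standard exponential variable. If $d=2$, then*

$$(T_c-1)\log P\Rightarrow\ell\big(\mathcal E/\sqrt{2\pi}\big).\tag{4.2}$$

*If $d\ge3$, then*

$$(T_c-1)\log P-(d/2-1)\log\log P+\log\Gamma(d/2)\Rightarrow-\log\mathcal E.\tag{4.3}$$

Propositions 3 and 4 are proved in appendix D.

## 5 Generalization Bias

Let $B(T)$ be the mean difference between the training and test log-likelihood per sample of the maximum likelihood solution. Ties between maximizers of $G_T$ are broken using only the residuals $x_i-\bar x$. For $T>1$, the neural information criterion (NIC) predicts $PB(T)\simeq h_{\rm NIC}=d/T$ (Akaho & Kappen, 2000, proposition 2).

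**Proposition 5.** *For all $d$, $h$, and $T\ge1+1/P$, the mean test log-likelihood of the maximum likelihood solution is at most that of the one-cluster solution, and*

$$PB(T)\ge h_{\rm NIC}+P\,\mathrm E\max_\nu G_T(\nu).\tag{5.1}$$

*If $d=1$, $h\ge P$, and $T=1+P^{-\alpha}$ with $0<\alpha\le1$, then*

$$\liminf_{P\to\infty}\{PB(T)-h_{\rm NIC}\}>0.$$

*If also $\alpha>1/4$, then $PB(T)\to\infty$.*

The proof is given in appendix E. Thus the NIC is asymptotically incorrect however small $\alpha$ is, far outside the $P^{-1/2}$ window in which local stability is in doubt. On average, the early splitting improves only the training error.

## 6 Conclusion

For many kernels, the first SBP of a gaussian sample is set by its extreme points. In one dimension they act collectively through the Poisson zeta function, and the exponent of the margin stays random. In higher dimensions the most extreme point decides alone, and dimension two is the borderline case.

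Propositions 1 and 2 do not determine the logarithmic factors in $\Delta$, and we have no closed form for the law of $S$. Proposition 5 bounds the generalization bias from below only. Its exact behavior as a function of $\alpha$ remains open.

## Appendix A: Preliminary Estimates

We use the following consequence of the mean value property. For a random analytic function $g$, the quantity $\mathrm E\sup_J|g|^2$ is at most a constant times the integral of $\mathrm E|g|^2$ over a complex neighborhood of $J$ of fixed width. The same integral controls the derivatives of $g$ on $J$. We call this the mean value bound.

**Proof of Lemma 1.** The gaussian limit at $s=1/2$ shows that $\limsup_{s\downarrow1/2}\zeta(s)=\infty$ with probability at least $1/2$. This event does not depend on the Poisson points in any bounded interval, so it has probability 1. Also $\zeta(s)\to-\infty$ as $s\uparrow1$, and $\zeta(s)>0$ for $s>1$. Hence $1/2<S_\theta<1$, and $S$ is the largest real zero.

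We have $|\mathrm Ee^{it\zeta(s)}|=e^{-c(s)|t|^{1/s}}$ with $c$ positive and continuous. The densities of $\zeta(s)$ are thus bounded locally uniformly in $s$. Bulinskaya's lemma states that a $C^1$ process with uniformly bounded one-point densities almost surely has no double zero (see Azaïs & Wschebor, 2009). So the zeros are simple.

A centered stable variable of index $1/s\in(1,2)$ and skewness 1 is negative with probability $s$ (Zolotarev, 1986). This gives the mass at $\theta$ and the bound $\Pr(S\le s)\le s^2$. There are no other atoms, because a fixed point is almost surely not a zero.

Finally, if there is no Poisson point in $(0,K]$, then $K^{t-1}\zeta(t)=-1/(1-t)+g(t)$. Here $g$ depends only on the later points, and $\mathrm E|g(t)|^2=1/\{K(2\operatorname{Re}t-1)\}$. For large $K$, the mean value bound gives $|g|<1$ on $[s,1]$ with positive probability. Hence $\Pr(S\le s)>0$. ∎

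We turn to the sample. For complex $\lambda$, a gaussian integral gives

$$\mathrm E|Z(\lambda)-1|^2\le e^{|\lambda|^2}/P.\tag{A.1}$$

Since $\log Z\le Z-1$, $Z(0)=1$, and $\nabla Z(0)=\bar x$, for real $\lambda$ we have

$$\tau(\lambda)-1\le\begin{cases}\sup_{|\mu|\le1}\|\nabla^2Z(\mu)\|,&|\lambda|\le1,\\ 2(Z(\lambda)-1)_++2|\bar x|,&|\lambda|\ge1.\end{cases}\tag{A.2}$$

The first bound has mean $O(P^{-1/2})$, by equation A.1 and the mean value bound.

Now let $d=1$. Define $b$ by $P\phi(b)=b$, so that $b^2\sim2\log P$. The points $z_i^\pm=b(\pm x_i-b)$ have intensity $e^{-z-z^2/2b^2}dz$. On each half-line $(-K,\infty)$, they converge jointly to the independent Poisson processes $\{-\log\Gamma_k^\pm\}$. For $\lambda=\pm sb$,

$$e^{\lambda x_i-\lambda^2/2}=Pc_s\,e^{sz_i^\pm},\qquad c_s=\frac{\phi((1-s)b)}{b}=P^{-(1-s)^2+o(1)}.\tag{A.3}$$

Define $\zeta_P^\pm$ by $Z(\pm sb)-1=c_s\zeta_P^\pm(s)$. Omitting the sign, for each $K\ge0$ we have

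$$\zeta_P(s)=\sum_{z_i>-K}e^{sz_i}-\int_{-K}^\infty e^{(s-1)z-z^2/2b^2}dz+\xi_K(s),\tag{A.4}$$

where $\xi_K$ is the sum over $z_i\le-K$ minus its mean. Its variance is at most $\int_{-\infty}^{-K}e^{(2\operatorname{Re}s-1)z}dz$. By the mean value bound, for compact $J\subset(1/2,\infty)$,

$$\mathrm E\sup_J|\xi_K|^2\le C_Je^{-K/C_J}\quad\text{uniformly in }P.\tag{A.5}$$

Put $T_u=1+P^{-(1-u)^2}$. Part 1 of the next lemma is the convergence theorem of Kabluchko and Klimovsky (2014) in our normalization.

**Lemma 2.**

1. *$(\zeta_P^+,\zeta_P^-)\Rightarrow(\zeta^+,\zeta^-)$ uniformly on compact subsets of $(1/2,1)$.*
2. *$\lim_{\delta\downarrow0}\liminf_P\Pr\{Z(\lambda)\le1\text{ for all }|\lambda|\ge(1-\delta)b\}=1$.*
3. *If $1/2<u'<u<1$, then w.h.p. $\tau(\lambda)\le T_u$ for all $|\lambda|\le u'b$.*

**Proof.** For fixed $K$, the first two terms of equation A.4 converge in distribution to the expression in equation 3.1 with cutoff $e^K$. Equation A.5 then gives part 1.

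For part 2, take $K=0$ and $\delta\le1/4$. For $1-\delta\le s\le2$,

$$\zeta_P(s)\le\sum_{z_i>0}e^{2z_i}+\sup_{[3/4,2]}|\xi_0|-\int_0^\infty e^{-\delta z-z^2/2b^2}dz.$$

The first two terms are tight and do not depend on $\delta$, while the integral tends to $1/\delta$. This handles $|\lambda|\le2b$. W.h.p. all $|x_i|<2b$, and then $Z$ decreases as $\lambda$ moves outward from $\pm2b$.

For part 3, equations A.1 and A.2 and the mean value bound give $\tau-1\le P^{-1/4+2\delta}$ on $|\lambda|\le(1/2+\delta)b$ w.h.p. For small $\delta$, this is less than $T_u-1$. On the rest of the range, part 1 and equation A.2 give $\tau-1\le O_p(c_{u'})+2|\bar x|=o_p(T_u-1)$. ∎

## Appendix B: Proof of Proposition 1 and of Proposition 2, Case 2

Set $\theta=1$ in the setting of proposition 1. Fix $u\in(1/2,1)$ with $u\ne\theta$, and let $T=T_u$. We show that

$$\Pr(T_c(h)>T_u)\to\Pr(S_\theta>u).\tag{B.1}$$

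By lemma 1, this gives the claimed limit for $\log(T_c-1)/\log P$ and shows that $T_c-1>P^{-1/4}$ w.h.p. Since $\hat\sigma^2=1+O_p(P^{-1/2})$, the same limit holds for $\Delta$.

W.h.p. $T-1\ge2|\bar x|$. On this event,

$$e_\lambda(x)\le e^{\lambda x-\lambda^2/2}\qquad(|\lambda|\ge1).\tag{B.2}$$

**Lower bound.** We may assume $u<\theta$. Let $\mathcal A_\delta$ be the event that $\zeta_P^\pm(s)>\delta$ for some sign and some $s\in[u+\delta,\theta-\delta]$. On this event, take the corresponding $\lambda=\pm sb$.

Uniformly in $s$, we have $|\lambda\bar x|+(T-1)\lambda^2=o_p(c_s)$. So w.h.p. on $\mathcal A_\delta$, $\langle e_\lambda-1\rangle_P\ge\delta c_s/2$. By equations A.3 and B.2,

$$\langle(e_\lambda-1)^2\rangle_P\le\langle e_\lambda^2\rangle_P\le Pc_s^2V,\qquad V=\max_\pm\sup_{u\le s\le1}\sum_ie^{2sz_i^\pm}.$$

The variable $V$ is tight. Indeed, the terms with $z_i\le0$ are dominated by a sum of mean at most $1/(2u-1)$, and the points $z_i>0$ converge in distribution. Equation 2.3 now bounds the gain from below by

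$$\omega\delta c_s/2-\omega^2Pc_s^2V.\tag{B.3}$$

Take $\omega=1/h$, or $\omega=1/P$ if $h=\infty$. Then $\omega Pc_s\to0$ uniformly for $s\le\theta-\delta$, so the gain is positive w.h.p. on $\mathcal A_\delta$. By part 1 of lemma 2,

$$\liminf_{\delta\downarrow0}\liminf_P\Pr(\mathcal A_\delta)\ge\Pr(S_\theta>u).$$

**Upper bound.** Let $\psi(t)=t$ for $0\le t\le1$ and $\psi(t)=1+\log t$ for $t>1$. This function is increasing and concave with $\psi(0)=0$, hence subadditive. It also satisfies $1+\log t\le\psi(t)\le t$. Therefore

$$G_T(\nu)\le\int\{Y(\lambda)-1\}\,d\nu,\qquad Y(\lambda)=\langle h\psi(e_\lambda/h)\rangle_P\le\langle e_\lambda\rangle_P.$$

For $h=\infty$, put $Y=\langle e_\lambda\rangle_P$. It suffices to show that $Y\le1$ everywhere.

Let $\mathcal B_\delta$ be the event that $Z(\pm sb)\le1$ both for $s\ge1-\delta$ and for

$$s\in J_\delta=[u-\delta,\min(\theta+\delta,1-\delta)].$$

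If $u>\theta$, then $J_\delta$ is empty for small $\delta$. If $S_\theta<u<\theta$, then $\zeta^\pm<0$ on $(S_\theta,\theta)$, because the zeros are simple. When $\theta<1$, both are then almost surely negative near $\theta$ as well. Thus lemma 2 gives

$$\liminf_{\delta\downarrow0}\liminf_P\Pr(\mathcal B_\delta)\ge\Pr(S_\theta<u).$$

On $\mathcal B_\delta$, equation B.2 gives $Y\le1$ in the two ranges just named. Part 3 of lemma 2 gives $Y\le1$ for $s\le u-\delta$.

There remains the range $\theta+\delta\le s\le1-\delta$, which occurs only if $\theta<1$. There

$$m=Pc_s/h=P^{(1-\theta)^2-(1-s)^2+o(1)}\to\infty$$

uniformly. Use equation B.2, and apply $\psi(t)\le t$ to the points with $z_i\le-K$. As in equation A.4, we obtain

$$\frac{Y(\pm sb)-1}{c_s}\le\sum_{z_i>-K}\frac{\psi(me^{sz_i})}{m}-\int_{-K}^\infty e^{(s-1)z-z^2/2b^2}dz+\xi_K(s).$$

For fixed $K$, the sum tends to zero in probability, uniformly in $s$. The integral exceeds 1 for large $P$. By equation A.5, $\sup|\xi_K|<1/2$ with probability as close to 1 as we wish, if $K$ is large. So $Y\le1$ in this range w.h.p. Since $\Pr(S_\theta=u)=0$, equation B.1 follows.

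**Location.** Let $h=\infty$. A maximizer $\lambda^*$ exists, because $\tau$ is positive, extends continuously to 0, and vanishes at infinity.

On $\mathcal A_\delta$, the lower bound also works at temperature $T_{u+\delta/2}$. Part 3 of lemma 2 then forces $|\lambda^*|>ub$ w.h.p. On $\mathcal B_\delta$, we have $\tau\le1+2|\bar x|$ for $|\lambda|\ge(u-\delta)b$, while $\max\tau>1+P^{-1/4}$ w.h.p. This forces $|\lambda^*|<ub$.

Letting $\delta\downarrow0$, the events $\{T_c>T_u\}$ and $\{|\lambda^*|>ub\}$ agree w.h.p. for every $u$. This proves the joint convergence. ∎

## Appendix C: Proof of Proposition 2, Case 1

**C.1 A Uniform Bound on the Gain.** We first show that w.h.p.

$$\sup_\nu G_{\hat\sigma^2}(\nu)\le C(\log P)^2/P,\tag{C.1}$$

where $\nu$ ranges over all distributions. This is a standard covering argument (compare Ghosal & van der Vaart, 2001).

W.h.p. $\hat\sigma^2\ge1/2$ and all $|x_i|\le Q=2\sqrt{\log P}$. A mixture at temperature $\hat\sigma^2$ is then also a mixture at temperature $1/2$. Projecting the centers of the latter onto $[-Q,Q]$ does not decrease its likelihood. On $[-Q,Q]$, the resulting density has the form

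$$\pi^{-1/2}e^{-x^2}\sum_kq_k(x/Q)^k,\qquad|q_k|\le(2Q^2)^k/k!,$$

and the series is at least $e^{-3Q^2}=P^{-12}$.

The terms with $k>C\log P$ total at most $P^{-14}$. Round the other coefficients to multiples of $P^{-14}$. This divides the densities into $\exp O(\log^2P)$ classes, within which ratios on $[-Q,Q]$ are at most $1+1/P$.

A fixed representative $p$ of a class has $\mathrm E\prod_ip(x_i)/\phi(x_i)=1$. By Markov's inequality and a union bound, w.h.p. all our likelihood ratios against $\phi$ are at most $\exp O(\log^2P)$. Since $N(\bar x,\hat\sigma^2)$ has likelihood at least that of $\phi$, equation C.1 follows.

**C.2 Upper Bound.** In this step and the next, replace the data by $y_i=(x_i-\bar x)/\hat\sigma$. This divides all temperatures by $\hat\sigma^2$. Write $T=1+\epsilon$, $f=\int e_\lambda\,d\nu$, and $m_k=\int\lambda^kd\nu$.

By equation A.1, the function $M(\lambda)=\langle e^{\lambda y-\lambda^2/2}\rangle_P$ is $1+O_p(P^{-1/2})$ uniformly on the complex disc of radius 2. Its linear and quadratic Taylor terms vanish. So, uniformly for $|\lambda|\le1$,

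$$M(\lambda)=1+\kappa_3\lambda^3/6+O_p(P^{-1/2})\lambda^4.\tag{C.2}$$

Here $\kappa_3=\langle y^3\rangle_P$ is the sample skewness, and $\sqrt P\kappa_3\Rightarrow N(0,6)$.

Let $\epsilon=hP^{\delta-1}$ with $0<\delta<1/4$, so that $\epsilon\to0$. Suppose first that some kernel has $|\lambda|>1$. With $d\nu'\propto e^{-\epsilon\lambda^2/2}d\nu$, equation C.1 gives

$$G_{1+\epsilon}(\nu)=\log\int e^{-\epsilon\lambda^2/2}d\nu+G_1(\nu')\le-\frac{\epsilon}{3h}+\frac{C\log^2P}{P}<0.$$

Now suppose that all kernels have $|\lambda|\le1$. On $[-3,3]$, we have $f\le e^3$ and $f''\ge e^{-4}m_2$. Take one point from each of $[-3,-2]$, $[-1,1]$, and $[2,3]$. The second divided difference shows that $|f-1|\ge e^{-4}m_2/6$ at one of them. Since the points were arbitrary, this holds throughout one of the three intervals.

Each interval contains a fixed positive fraction of the data w.h.p. Hence $\langle f-1-\log f\rangle_P\ge cm_2^2$ for an absolute constant $c>0$. By equation C.2, with $\eta=O_p(P^{-1/2})$ not depending on $\nu$,

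$$G_{1+\epsilon}(\nu)\le-\epsilon m_2/3+\eta\int|\lambda|^3d\nu-cm_2^2.$$

Equal weights imply $\max|\lambda|\le\sqrt{hm_2}$. The middle term is therefore at most

$$\eta\sqrt h\,m_2^{3/2}\le cm_2^2+\eta^2hm_2/(4c).$$

As $\eta^2h=o_p(\epsilon)$, w.h.p. no $\nu$ has positive gain. Thus $\Delta\le\hat\sigma^2hP^{\delta-1}$ w.h.p.

**C.3 Lower Bound for $\gamma\le1/2$.** Let $\lambda=\operatorname{sign}(\kappa_3)\,hP^{-1/2-\delta}$, which tends to zero, and let $\epsilon=hP^{-1-2\delta}$. Put one kernel at $\lambda$ and the others at $-\lambda/(h-1)$. Then

$$m_1=0,\qquad m_2=\frac{\lambda^2}{h-1},\qquad m_3=\frac{h-2}{h-1}\lambda m_2,\qquad m_4\le\lambda^2m_2.$$

Jensen's inequality gives $f\ge e^{-Tm_2/2}\ge1/2$, and Taylor's formula gives $|f-1|\le Cm_2e^{2|y|}$. Using $\log f\ge(f-1)-(f-1)^2$ and equation C.2,

$$\frac{G_{1+\epsilon}(\nu)}{m_2}\ge\frac{|\kappa_3\lambda|}{12}-\epsilon-O_p\Big(\frac{\lambda^2}{\sqrt P}+\frac{\lambda^2}{h}\Big)=\frac{|\lambda|}{\sqrt P}\Big(\frac{\sqrt P|\kappa_3|}{12}-o_p(1)\Big).$$

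This is positive w.h.p., so $\Delta\ge\hat\sigma^2hP^{-1-2\delta}$ w.h.p.

**C.4 Lower Bound for $1/2<\gamma\le3/4$.** Return to the original data. Following Hartigan (1985), we try many distant positions. Fix $0<u<s_1<\dots<s_n<1/2$, and put

$$T=1+P^{u^2-1/2},\qquad\lambda_j=s_jb,\qquad v_j=\frac{e^{\lambda_j^2/2}}{\sqrt P},\qquad N_j=\frac{Z(\lambda_j)-1}{v_j}.$$

The variables $X_j=e^{\lambda_jx-\lambda_j^2}$ satisfy $\mathrm EX_j\to0$ and $\mathrm EX_jX_k=e^{-(\lambda_j-\lambda_k)^2/2}$. For small $t>0$,

$$\mathrm EX_j^{2+t}=P^{s_j^2t(2+t)+o(1)}=o(P^{t/2}).$$

This is Lyapunov's condition. It implies that the $N_j$ converge to independent standard normals and that $\langle X_j^2\rangle_P\to1$ in probability.

We have $|\lambda_j\bar x|+(T-1)\lambda_j^2=o_p(v_j)$, and equation B.2 again holds w.h.p. So w.h.p., whenever $N_j\ge1$, equation 2.3 bounds the gain from below by

$$\omega N_jv_j/2-2\omega^2Pv_j^2.\tag{C.3}$$

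If $s_n^2<\gamma-1/2$, then $Pv_j/h\to0$, and this is positive for $\omega=1/h$. The probability that some $N_j\ge1$ tends to $1-\Phi(1)^n$, and $n$ is arbitrary. Hence $T_c(h)>1+P^{u^2-1/2}$ w.h.p. whenever $0<u^2<\gamma-1/2$. Since $\hat\sigma^2=1+O_p(P^{-1/2})$, this completes the proof. ∎

## Appendix D: Proof of Propositions 3 and 4

**D.1 Common Estimates.** Put $L=\log P$, $r=\sqrt{2L}$, $A=L^{d/2-1}/\Gamma(d/2)$, and $a_i=e^{|x_i|^2/2}/P$. Then

$$Z(\lambda)=\sum_ia_ie^{-|\lambda-x_i|^2/2},$$

and the weights $a_i$ have intensity

$$\frac{\{\log(Pa)\}^{d/2-1}}{\Gamma(d/2)}\,\frac{da}{a^2},\qquad a>1/P.\tag{D.1}$$

Thus the $a_i/A$ converge to a Poisson process of intensity $t^{-2}dt$. The largest weight $a_*$, attained at a point $x_*$, satisfies $a_*/A\Rightarrow1/\mathcal E$.

For $P^{-1/2}\le\eta\le P$, let $U$ be the part of $Z$ with $a_i\le\eta$. These are the points with $|x_i|\le r_\eta=\sqrt{2\log(P\eta)}$, and we call the others large. We have

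$$\mathrm EU(\lambda)=\Pr(|x+\lambda|\le r_\eta)\le\Phi(r_\eta-|\lambda|),\tag{D.2}$$

with equality up to $o(1)$ when $r_\eta-|\lambda|$ is bounded.

Let $D=\sup_\lambda|U-\mathrm EU|$. The kernel $e^{-|\lambda-x|^2/2}$ is the $L^2(\mathbb R^d)$ inner product of the unit vectors $\chi_\lambda$ and $\chi_x$, where $\chi_x(v)=(2/\pi)^{d/4}e^{-|v-x|^2}$. So $D$ is at most the norm of $\sum_{a_i\le\eta}a_i\chi_{x_i}$ minus its mean. By independence and equation D.1,

$$\mathrm ED^2\le\mathrm E\sum_{a_i\le\eta}a_i^2\le CA\eta.\tag{D.3}$$

Apply this with $\delta=L^{-1/4}$ and $\eta=P^{-\delta}$, and put $\rho=(1-\delta)r$. For $|\lambda|\le\rho$,

$$Z(\lambda)-1\le D+\sum_{|x_i|>r_\eta}a_ie^{-(|x_i|-\rho)^2/2}.$$

The sum has mean $(2\pi)^{-d/2}\int_{|x|>r_\eta}e^{-(|x|-\rho)^2/2}dx$, and $r_\eta-\rho\ge\delta r/3$ for large $P$. Both terms therefore have mean $O(e^{-c\sqrt L})$.

Now use equation A.2 for $|\lambda|\le\rho$ and the definition of $\tau$ elsewhere. With $Z^*=\sup Z\ge1$, we get

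$$L(T_c-1)\le(1+3L^{-1/4})\log Z^*+R,\qquad R\ge0,\quad\mathrm ER=O(e^{-c'\sqrt L}).\tag{D.4}$$

In the other direction, for any $\lambda$ with $|\lambda|\ge2$,

$$L(T_c-1)\ge(r/|\lambda|)^2\log Z(\lambda)-L|\bar x|.\tag{D.5}$$

Finally, define

$$F(a)=\sup_u\{\Phi(u)+ae^{-u^2/2}\},\qquad g=\log F.$$

For $a>0$, the supremum is attained at $u(a)=1/(a\sqrt{2\pi})$, so $g(a)=\ell(u(a))$. Let $\lambda_0$ be the point obtained by moving $x_*$ a distance $u(a_*)$ toward the origin.

**D.2 The Case $d\ge2$.** Take $\eta=\varepsilon A$ with $\varepsilon>0$ fixed. The number of large points is tight, and their weights are $O_p(A)$. Their directions are independent and uniform, so their mutual distances tend to infinity in probability. Uniformly in $\lambda$, all large points but the nearest thus contribute $o_p(A)$ to $Z(\lambda)$.

If $d\ge3$, this gives

$$a_*\le Z(x_*)\le Z^*\le1+D+a_*+o_p(A).$$

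Here $A\to\infty$ and $\mathrm ED^2\le C\varepsilon A^2$. Letting $\varepsilon\downarrow0$, both $Z(x_*)/a_*$ and $Z^*/a_*$ tend to 1 in probability. Since $|x_*|=r+o_p(1)$ and $\log a_*=O_p(\log L)$, equations D.4 and D.5 give $L(T_c-1)=\log a_*+o_p(1)$. This is equation 4.3.

If $d=2$, then $A=1$. Every large point is at distance at least $u=(r_\eta-|\lambda|)_+$ from $\lambda$, and $\mathrm EU(\lambda)\le\Phi(u)$. Hence

$$Z^*\le F(a_*)+D+o_p(1).$$

On $\{a_*>\eta\}$, we have $|x_*|-r_\eta=o_p(1)$, so the approximate equality in equation D.2 gives

$$Z(\lambda_0)\ge F(a_*)-D-o_p(1).$$

Letting $\varepsilon\downarrow0$, equations D.3 to D.5 give $L(T_c-1)=g(a_*)+o_p(1)$. This is equation 4.2.

**D.3 The Case $d=1$.** Now $A=(\pi L)^{-1/2}$. Take $\eta=1/L$, so that $\mathrm ED=O(L^{-3/4})=o(A)$. Let $\Sigma$ be the total weight of the large points. The distance argument just used gives $Z^*\le F(\Sigma)+D$, and hence $\log Z^*\le g(\Sigma)+D$.

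We have $F(0)=1$, $F'(a)=e^{-1/(4\pi a^2)}$, and $a\le F(a)\le1+a$. It follows that

$$g(a+a')\le g(a)+g(a')+C\min(a,1)\min(a',1).$$

Indeed, if both arguments are at most 1, use the boundedness of $g''$ on $[0,2]$. If only one is, use $0\le g'\le1$. If neither is, use $F(a+a')\le3aa'$.

By induction, with sums over the large points,

$$g(\Sigma)\le\sum_ig(a_i)+C\sum_{i<j}\min(a_i,1)\min(a_j,1).$$

By equation D.1 and independence, the double sum has mean $O(A^2\log^2L)=o(A)$. The single sum has mean at most $(1+o(1))AI$, where

$$I=\int_0^\infty g(a)\frac{da}{a^2}=\sqrt{2\pi}\int_0^\infty\ell(u)\,du<\infty.$$

Equation D.4 now gives $L\,\mathrm E(T_c-1)\le(1+o(1))AI$.

For the lower bound, fix $\varepsilon\in(0,1)$ and consider the event $\varepsilon\le a_*\le1/\varepsilon$. In this range, $a_*$ has density $(1+o(1))Aa^{-2}$. Uniformly on the event, $|\lambda_0|=r+O(1)$ and $Z(\lambda_0)\ge F(a_*)-D-o(1)$. The term of $x_*$ alone keeps $Z(\lambda_0)$ above a positive constant. So equation D.5 gives

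$$L(T_c-1)\ge g(a_*)-o(1)-C_\varepsilon D-L|\bar x|.$$

Off the event, use $T_c\ge\hat\sigma^2$ and $\mathrm E|\hat\sigma^2-1|=O(P^{-1/2})$. Taking expectations and letting $\varepsilon\downarrow0$ gives $L\,\mathrm E(T_c-1)\ge(1-o(1))AI$.

The same bound $T_c\ge\hat\sigma^2$ shows that the negative part of $T_c-1$ has mean $O(P^{-1/2})$. This proves equation 4.1. ∎

## Appendix E: Proof of Proposition 5

Let $x$ be an independent test point. The maximizer $\hat\nu$ of $G_T$ depends only on the residuals. The vector $x-\bar x$ is independent of them and has law $N(0,(1+1/P)I)$. By Jensen's inequality, the mean gain in test log-likelihood is

$$\mathrm E\log\int e_\lambda(x)\,d\hat\nu\le\log\mathrm E\int e^{(1+1/P-T)|\lambda|^2/2}\,d\hat\nu\le0.$$

The one-cluster solution has mean bias

$$\frac{d(1+1/P)-d(1-1/P)}{2T}=\frac{d}{TP}.$$

Together these facts give equation 5.1.

Now let $d=1$ and $h\ge P$. Since $\max_\nu G_T$ is nonnegative and nonincreasing in $T$, we may bound it from below at a higher temperature.

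For any $\alpha>0$, choose $u\in(1/2,1)$ with $(1-u)^2\le\alpha$. By lemma 1, $\Pr(S>u)>0$. So there are constants $\delta$ and $V_0$ for which the event $\mathcal A_\delta\cap\{V\le V_0\}$ of appendix B has probability bounded away from zero. On it, take $\omega=\delta/(4Pc_sV_0)$ in equation B.3, which gives a gain of at least $\delta^2/(16V_0P)$.

This weight satisfies $\omega\to0$ and $P\omega\to\infty$. Rounding it to a multiple of $1/h$ therefore changes the bound only by a factor $1+o(1)$. Hence $\liminf P\,\mathrm E\max G_T>0$.

If $\alpha>1/4$, choose $u\in(0,1/2)$ with $u^2-1/2\ge-\alpha$. In equation C.3, take $\omega=N_j/(8Pv_j)$, rounded in the same way. Whenever $N_j\ge1$, the gain is at least $(1-o_p(1))N_j^2/(32P)$. The maximum of $n$ independent standard normals tends to infinity with $n$, so $P\,\mathrm E\max G_T\to\infty$. ∎
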